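# A Lyapunov Analysis of PDHG with Arbitrary Slowly Varying Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual hybrid gradient (PDHG) algorithm is a standard solver for the generalized Lasso. It is accelerated by moving its two step sizes in opposite directions. The usual Lyapunov analyses permit this only when the changes are summable or are paid for by strong convexity. We remove both requirements for problems built from convex functions of finitely many linear forms. These include the generalized Lasso, linear and quadratic programs, and all separable convex programs. Provided consecutive step sizes have a ratio close to one, they may be unbounded, oscillating or adaptively chosen. PDHG then solves every such problem if and only if $\sum\tau_k=\sum\sigma_k=\infty$. The proof uses a discrete Lyapunov function that is homogeneous of degree one. The same function gives rates whose constants depend only on the matrices of the problem. Under strong convexity, the classical schedule $\tau_k=1/(c(k+1))$ with $c<\mu/2$ has worst-case squared error of exact order $1/k^4$, where $1/k^2$ was known. Without strong convexity, the residual decays exponentially in a count of the oscillations of the schedule. A triangle wave attains $e^{-\Theta(\sqrt k)}$, and no prescribed parameters do better. Finally, we make the constants explicit for such waves. In particular, PDHG with no restarts or averaging solves totally unimodular linear programs to high accuracy in polynomially many iterations.

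## 1 Introduction

Total-variation denoising, the fused Lasso and trend filtering are all instances of the generalized Lasso [21],
$$\min_{x\in\mathbb R^{d_1}}\ \tfrac12\|Ax-b\|^2+\lambda\|Fx\|_1,\qquad F\in\mathbb R^{d_2\times d_1}.$$
This model has the composite form $\min_x f(x)+g(Fx)$. Dualizing $g$ turns it into the saddle-point problem
$$\min_x\max_y\ f(x)+\langle Fx,y\rangle-g^\star(y).\tag{1.1}$$
The PDHG algorithm of Chambolle and Pock [5] solves (1.1) by the iteration
$$\begin{aligned}x_{k+1}&=\operatorname{prox}_{\tau_kf}(x_k-\tau_kF^\top y_k),\\ \bar x_{k+1}&=x_{k+1}+\theta_k(x_{k+1}-x_k),\\ y_{k+1}&=\operatorname{prox}_{\sigma_kg^\star}(y_k+\sigma_kF\bar x_{k+1}).\end{aligned}\tag{1.2}$$
In its accelerated form, the three parameters are tied together by
$$\theta_k=\tau_{k+1}/\tau_k,\qquad \tau_{k+1}\sigma_k=s^2,\qquad s\|F\|<1.\tag{1.3}$$

Zeng and Shi [25] studied iteration-varying step sizes through discrete Lyapunov functions. For $\mu$-strongly convex $f$, they gave a short proof that (1.3) with $\tau_k=1/(ck)$ and $c<\mu$ yields $\|x_k-x^\star\|^2=O(1/k^2)$. They also obtained almost the same rate with $\theta_k=1$. Their wider aim was to understand how the step sizes govern convergence.

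Under (1.3) only the sequence $\{\tau_k\}$ is free, so that aim comes down to two questions. Which sequences make PDHG converge, and how fast can the best one make it? We answer the first for slowly varying sequences and the second for all prescribed sequences, on a class of problems that contains the generalized Lasso. The iteration is always (1.2)–(1.3), with $\theta_k$ allowed on either side of $1$.

### 1.1 One limitation of quadratic Lyapunov functions

The Lyapunov functions in [5, 25] are squared distances to a saddle point, weighted by the step sizes. A change of step size changes the weights, and the resulting increase must be absorbed. Strong convexity absorbs relative changes of size about $\mu\tau_k$, which leads to $\tau_k\asymp1/k$.

Without strong convexity, the standard results on adaptive splitting methods assume that the changes are summable [9, 11, 16]. This forces the step sizes to converge, although practical solvers keep adjusting their ratio [2]. For robust principal component analysis, Lin, Chen and Ma [15] showed that a nondecreasing penalty may be unbounded, provided the sum of its reciprocals diverges. Their argument relies on monotonicity and bounded subgradients.

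Constant step sizes give linear convergence under an error bound [3, 7], but the rate depends on the data and can be arbitrarily slow for a fixed matrix. For totally unimodular linear programs, Hinder's bound for restarted PDHG [12] is linear in the largest entry of the cost and right-hand side. Cole, Hertrich, Tao and Végh [6] obtained a polylogarithmic dependence with a different method, which wraps a fast gradient method in a variable-fixing procedure.

### 1.2 A Lyapunov function of degree one

We measure the length of the trajectory instead of its squared distance to a solution. Our Lyapunov function is
$$\mathcal E(k)=N_1(r_k)+\omega N_2(u_k)+\frac\omega2\|v_k\|.\tag{1.4}$$
Here $r_k$ is the scaled optimality residual and $v_k$ is the dual displacement. The vector $u_k$ is the dual error relative to a reference point that moves with the primal residual. The norms $N_1$ and $N_2$ are determined by the matrices of the problem.

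A relative change $\alpha$ in the step size raises (1.4) by only $O(\alpha\|v_k\|)$, while each iteration dissipates a fixed multiple of $\|v_k\|$. Small changes can therefore be absorbed indefinitely.

### 1.3 Overview of contributions

We assume that $f$ and $g^\star$ are *ridge sums*, that is, finite sums of convex functions of linear forms. The constants below depend on $F$ and on those linear forms. For the generalized Lasso they depend on $A$ and $F$, and not on $b$ or $\lambda$.

- **A convergence criterion (Theorem 3.2).** If $\tau_{k+1}/\tau_k$ stays close to $1$, the trajectory has finite length. Its limit is a saddle point for every problem in the class if and only if $\sum\tau_k=\sum\sigma_k=\infty$.

- **The exact rate of the accelerated schedule (Theorem 4.2).** Under $\mu$-strong convexity, $\tau_k=1/(c(k+1))$ with $c<\mu/2$ gives
$$\|x_k-x^\star\|^2\le O(1/k^4).$$
The exponent is sharp for every nonzero $F$.

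- **A rate for every slowly varying schedule, and the optimal rate (Theorems 5.2 and 5.4).** Without strong convexity, the residual decays exponentially in an explicit count of oscillations. A triangle wave gives $e^{-\Theta(\sqrt k)}$, which is optimal among all prescribed $\tau_k,\sigma_k,\theta_k$.

- **Explicit constants (Theorem 6.2).** A suitable wave reaches relative residual $\varepsilon$ in $O(\chi^2\log^2(1/\varepsilon)+\chi\log^{5/2}(1/\varepsilon))$ iterations, where $\chi$ is a condition number of the matrices.

Sweeping a parameter through geometric scales is an old idea. It appears in ADI methods for commuting linear operators [24] and in scaling algorithms for flows and separable programs [1, 13]. Here it is carried out by the step sizes of a single uninterrupted nonlinear iteration.

## 2 Preliminaries

The substitution $x=\sqrt{\tau_0}\,x'$, $y=sy'/\sqrt{\tau_0}$ replaces $F$ by $sF$ and $\tau_k$ by $\tau_k/\tau_0$. We therefore assume
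$$\tau_0=1,\qquad \sigma_k=1/\tau_{k+1},\qquad\|F\|<1 .$$
We also assume that (1.1) has a saddle point $(x^\star,y^\star)$, and we set $R=\|x_0-x^\star\|+\|y_0-y^\star\|$.

**Definition 2.1.** Let $\mathcal A$ be a finite set of vectors. A proper function is a *ridge sum over $\mathcal A$* if it equals $\sum_{a\in\mathcal A}\varphi_a(\langle a,x\rangle)$, where each $\varphi_a:\mathbb R\to(-\infty,\infty]$ is closed and convex. We write
$$\mathcal K(\mathcal A)=\Big\{\sum_{a\in\mathcal A}\lambda_aaa^\top:\lambda_a\ge0\Big\}.$$
A *flat* of $\mathcal A$ is the orthogonal complement of a subset of $\mathcal A$. The orthogonal projection onto a flat $E$ is denoted by $\Pi_E$.

Throughout, $f$ and $g^\star$ are ridge sums over sets $\mathcal A$ and $\mathcal B$, both of which contain the coordinate vectors. Separable functions, convex quadratics and indicators of polyhedra are ridge sums. In the generalized Lasso, $f$ is a quadratic and $g^\star$ is the indicator of a box.

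A constant is *structural* if it depends only on $F,\mathcal A,\mathcal B$. The letter $C$ denotes such constants and may change from line to line. One of them is
$$\chi=1+\max\big\{\|(\Pi_{E'}F\Pi_E)^\dagger\|:\ E\text{ a flat of }\mathcal A,\ E'\text{ a flat of }\mathcal B\big\},$$
where $\dagger$ denotes the pseudoinverse.

**Definition 2.2.** The step sizes are *$\alpha$-slow* if $(1+\alpha)^{-1}\le\tau_{k+1}/\tau_k\le1+\alpha$ for all $k$ under consideration.

Write $\Delta p_k=p_k-p_{k-1}$, and similarly for other sequences. Define
$$p_k=\frac{x_k-x_{k+1}}{\tau_k},\qquad w_k=y_k-Fp_k,$$
and, for $k\ge1$,
$$v_k=w_{k-1}-w_k,\qquad q_k=\tau_kv_k,\qquad r_k=(p_k,v_k).$$
Thus
$$x_{k+1}=x_k-\tau_kp_k,\qquad w_k=w_{k-1}-q_k/\tau_k.\tag{2.1}$$
By (1.3), $\bar x_k=x_k-\tau_kp_{k-1}=x_{k+1}+\tau_k\Delta p_k$. The optimality conditions of (1.2) therefore read
$$p_k\in\partial f(x_{k+1})+F^\top y_k,\qquad q_k\in\partial g^\star(y_k)-Fx_{k+1}.\tag{2.2}$$
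So $(p_k,q_k)$ is the residual of $(x_{k+1},y_k)$. This pair is an exact saddle point of (1.1) after $-\langle p_k,x\rangle+\langle q_k,y\rangle$ is added to the objective.

Proximal maps are nonexpansive, and every step fixes $(x^\star,y^\star)$. Hence, if $\tau_1\in[1/2,2]$, then
$$\|r_1\|+\|w_1-y^\star\|+\|x_2-x^\star\|\le C_0R\tag{2.3}$$
with an absolute constant $C_0$.

We need two facts from linear algebra. The first is a form of the convex-hull property of weighted least squares [4, 8, 20, 22].

**Lemma 2.3.** Let $U+U^\top\succ0$ and let $\mathcal C$ be a finite set of vectors. For every $H\in\mathcal K(\mathcal C)$, the matrix $(U+H)^{-1}$ is a convex combination of the matrices $(\Pi_EU\Pi_E)^\dagger$, where $E$ ranges over the flats of $\mathcal C$. Each of these is a limit of matrices $(U+H)^{-1}$ with $H\in\mathcal K(\mathcal C)$.

*Proof.* Let $H=\sum\lambda_aaa^\top$. If $M+M^\top\succ0$, then
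$$(M+\lambda aa^\top)^{-1}=M^{-1}-\frac{\lambda}{1+\lambda a^\top M^{-1}a}M^{-1}aa^\top M^{-1}$$
moves monotonically along a segment as $\lambda\ge0$ increases. Apply this to one coefficient at a time. For $t\ge\max\lambda_a$, it shows that $(U+H)^{-1}$ is a convex combination of the matrices $(U+t\sum_{a\in I}aa^\top)^{-1}$ with $I\subseteq\mathcal C$.

Fix $I$, put $E=I^\perp$, and let $u_t$ be the image of a vector $z$ under this matrix. Then
$$\langle Uu_t,u_t\rangle+t\sum_{a\in I}\langle a,u_t\rangle^2=\langle z,u_t\rangle,\qquad \Pi_E(Uu_t-z)=0.$$
So $u_t$ is bounded, and its limit points as $t\to\infty$ lie in $E$ and solve $\Pi_EUu=\Pi_Ez$. Thus $u_t\to(\Pi_EU\Pi_E)^\dagger z$. Passing to a subsequence along which the convex weights converge finishes the proof. ∎

The second fact is essentially due to Vladimirov, Elsner and Beyn [23]; see also [10]. We include a proof.

**Lemma 2.4.** Let $\mathcal J$ be a finite set of matrices such that $\|Ju\|^2+c\|u-Ju\|^2\le\|u\|^2$ for all $u$, all $J\in\mathcal J$ and some $c>0$. Then there is a norm $N\ge\|\cdot\|$ such that
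$$N(Ju)+\|u-Ju\|\le N(u)\qquad\text{for all }u\text{ and all }J\in\operatorname{conv}\mathcal J .$$

*Proof.* In this proof, constants depend on $\mathcal J$. Let $\operatorname{Fix}\mathcal J$ be the common fixed space. We show by induction on $|\mathcal J|$ that every trajectory $u_k=J_ku_{k-1}$ with $J_k\in\mathcal J$ satisfies
$$\sum_k\|\Delta u_k\|\le C\operatorname{dist}(u_0,\operatorname{Fix}\mathcal J).$$
The empty family is trivial. A matrix of norm at most one has the same fixed vectors as its transpose. Hence $(\operatorname{Fix}\mathcal J)^\perp$ is invariant, and we may assume that $u_0$ lies in it. In finite dimension, every nonempty subfamily $\mathcal J'$ satisfies $\operatorname{dist}(u,\operatorname{Fix}\mathcal J')\le C\max_{J\in\mathcal J'}\|u-Ju\|$.

Cut the trajectory into consecutive shortest blocks that use every member of $\mathcal J$, possibly followed by one incomplete block. Apart from its last step, a block uses a proper subfamily. So a block that starts at $u$ has length at most $C\|u\|$.

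Consider a complete block. Let $\eta$ be the length of its longest step, and list the matrices $J^1,J^2,\dots$ in order of first use. By the induction hypothesis, the trajectory has moved at most $C\max_{l<i}\|u-J^lu\|$ before $J^i$ is first used. Therefore
$$\|u-J^iu\|\le\eta+2C\max_{l<i}\|u-J^lu\| .$$
It follows that $\max_i\|u-J^iu\|\le C\eta$, and so $\|u\|\le C\eta$. The block lowers the squared norm by at least $c\eta^2$, which is a fixed fraction of $\|u\|^2$. The bounds on the block lengths thus decay geometrically, and the induction is complete.

Let $N(u)$ be $\|u\|$ plus the supremum of the lengths of all trajectories starting at $u$. For a fixed sequence of matrices the length is a seminorm in $u$, so $N$ is a norm. Prepending a step proves the inequality for $J\in\mathcal J$. Convexity extends it to $\operatorname{conv}\mathcal J$. ∎

Call the problem *regular* if $f$ and $g^\star$ are differentiable and there is $\delta>0$ with the following property. For all $x,x',y,y'$,
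$$\nabla f(x)-\nabla f(x')=H_1(x-x'),\qquad\nabla g^\star(y)-\nabla g^\star(y')=H_2(y-y')$$
for some $H_1\in\delta I+\mathcal K(\mathcal A)$ and $H_2\in\delta I+\mathcal K(\mathcal B)$, which may depend on the points.

**Lemma 2.5.** Fix the step sizes and the initial point. There are regular problems with the same $F,\mathcal A,\mathcal B$ and the same saddle point whose $k$-th iterates converge, for every $k$, to those of the given problem.

*Proof.* Let $f_\delta$ be obtained by replacing each $\varphi_a$ with its Moreau envelope of parameter $\delta$. As $\delta\downarrow0$, $f_\delta$ increases to $f$. It therefore epi-converges, and its proximal maps converge pointwise [19, Proposition 7.4 and Theorems 12.32, 12.35]. In particular $x^\delta=\operatorname{prox}_{f_\delta}(x^\star-F^\top y^\star)$ tends to $x^\star$. The function
$$\hat f_\delta(x)=f_\delta(x+x^\delta-x^\star)+\langle x^\delta-x^\star,x\rangle+\tfrac\delta2\|x-x^\star\|^2$$
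also epi-converges to $f$, and $\nabla\hat f_\delta(x^\star)=-F^\top y^\star$. Each envelope has a nondecreasing derivative, so the gradient differences of $\hat f_\delta$ have the required form. Treat $g^\star$ in the same way. The iterates then converge by induction on $k$, since proximal maps are nonexpansive. ∎

None of our constants depends on $\delta$, so **it suffices to prove each estimate on the iterates for regular problems**. In a regular problem, the strongly monotone system
$$\nabla f(x)+F^\top y=p,\qquad\nabla g^\star(y)-Fx=q$$
has a unique solution $(X(p,q),Y(p,q))$. Put $W(p,q)=Y(p,q)-Fp$. By (2.2),
$$x_{k+1}=X(p_k,q_k),\qquad w_k=W(p_k,q_k),\qquad x^\star=X(0,0),\qquad y^\star=W(0,0).$$

**Lemma 2.6.** The following hold in a regular problem.

**(a)** $W$ is $\chi$-Lipschitz in $p$, and $X$ is $\chi$-Lipschitz in $q$.

**(b)** $W(p,\cdot)$ is the gradient of a convex function. There is a finite structural set $\mathcal C$ such that, for all $p,q,q'$,
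$$q-q'=G\big(W(p,q)-W(p,q')\big)\quad\text{for some }G\in\mathcal K(\mathcal C).$$
The analogous statements hold for $X(\cdot,q)$.

**(c)** For $k\ge2$ let $r_k^-=(p_{k-1},q_{k-1}/\tau_k)$. Then $r_k=J_kr_k^-$ with $J_k\in\operatorname{conv}\mathcal J$, where $\mathcal J$ is a finite structural set of matrices. Every $J\in\operatorname{conv}\mathcal J$ satisfies
$$\|Jr\|^2+(1-\|F\|)\|r-Jr\|^2\le\|r\|^2\quad\text{for all }r.\tag{2.4}$$

*Proof.* Let $S(x,y)=(F^\top y,-Fx)$. Differences of two solutions of the system satisfy
$$\Delta p=H_1\Delta x+F^\top\Delta y,\qquad\Delta q=H_2\Delta y-F\Delta x.\tag{2.5}$$

(a) Apply Lemma 2.3 with $U=\delta I+S$ and the vectors $(a,0)$, $(0,b)$ for $a\in\mathcal A$, $b\in\mathcal B$. The flats are products $E\times E'$. With $M=\Pi_{E'}F\Pi_E$, the off-diagonal blocks of the corresponding matrix are $M(\delta^2I+M^\top M)^{-1}$ and minus its transpose. Their norm is at most $\|M^\dagger\|\le\chi-1$. The term $-Fp$ in $W$ adds less than $1$.

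(b) The point $Y(p,q)$ minimizes the strongly convex function $g^\star(y)+f^\star(p-F^\top y)-\langle q,y\rangle$. So $Y(p,\cdot)$ is the gradient of a convex conjugate.

If $\Delta p=0$, then (2.5) gives $G=H_2+FH_1^{-1}F^\top$. By Lemma 2.3 with $U=\delta I$, the matrix $H_1^{-1}$ is a nonnegative combination of the projections $\Pi_E$. We may thus take $\mathcal C$ to consist of $\mathcal B$ and the images under $F$ of one orthonormal basis of each flat of $\mathcal A$.

Likewise, $X(p,q)$ minimizes $f(x)+g(Fx+q)-\langle p,x\rangle$, and the corresponding matrix is $G=H_1+F^\top H_2^{-1}F$.

(c) Put
$$d=r_k-r_k^-=(\Delta p_k,\Delta q_k/\tau_k),\qquad L=\begin{pmatrix}I&0\\-F&I\end{pmatrix},$$
and
$$z=\Big(\frac{x_k-x_{k+1}}{\tau_k},\,y_{k-1}-y_k\Big)=(p_k,\ v_k-F\Delta p_k)=r_k^-+Ld .$$
Then (2.5) says that $d=-(H+S)z$, where $H=\operatorname{diag}(\tau_kH_1,H_2/\tau_k)$. Solving these equations gives $r_k=J(H)r_k^-$, where
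$$J(H)=I-L^{-1}+L^{-1}(U+H)^{-1}L^{-1},\qquad U=L^{-1}+S=\begin{pmatrix}I&F^\top\\0&I\end{pmatrix}.$$

Now take any $H\succeq0$ and any vector $r$, and set $d=(d_1,d_2)=J(H)r-r$ and $z=r+Ld$. Again $d=-(H+S)z$, so $\langle d,z\rangle\le0$. Since $z=J(H)r-(0,Fd_1)$,
$$\langle d,J(H)r\rangle\le\langle d_2,Fd_1\rangle\le\tfrac12\|F\|\,\|d\|^2 .$$
Expanding $\|r\|^2=\|J(H)r-d\|^2$ gives (2.4) for $J(H)$. This inequality is preserved under limits and convex combinations. Lemma 2.3 now supplies $\mathcal J$. ∎

**Remark 2.7 (mirror principle).** The relations (2.1) and Lemma 2.6 are invariant under the exchange
$$(x_{k+1},\,p_k,\,X,\,\tau_k)\longleftrightarrow(w_k,\,q_k,\,W,\,1/\tau_k).$$
This exchange turns $\|r_k\|$ into $\tau_k\|r_k\|$ and $v_k$ into $\tau_kp_k$. Every estimate derived from (2.1) and Lemma 2.6 therefore has a *mirror image*.

## 3 The case: arbitrary slowly varying step sizes

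Let $N_1$ be the norm of Lemma 2.4 for the family in Lemma 2.6(c). Let $N_2$ be the norm for the projections onto the flats of $\mathcal C$. Choose a structural $K\ge1$ such that these norms, and those of the mirror argument, are at most $K\|\cdot\|$. Set
$$\alpha_0=\frac1{4K^2\chi}.$$

Fix a reference residual $\tilde q$ and put $u_k=w_k-W(p_k,\tilde q)$. We compute the iterative difference of each norm in (1.4) for $\alpha$-slow step sizes and $k\ge2$.

First, $\|r_k^--r_{k-1}\|\le\alpha\|v_{k-1}\|$ and $\|r_k-r_k^-\|\ge\|\Delta p_k\|$. Lemmas 2.4 and 2.6(c) therefore give
$$N_1(r_k)-N_1(r_{k-1})\le-\|\Delta p_k\|+K\alpha\|v_{k-1}\|.\tag{3.1}$$

Second, Lemma 2.6(b) gives $v_k-\tilde q/\tau_k=G_ku_k$ with $G_k\in\mathcal K(\mathcal C)$. Hence
$$(I+G_k)u_k=u_{k-1}+W(p_{k-1},\tilde q)-W(p_k,\tilde q)-\tilde q/\tau_k .$$
By Lemma 2.3 with $U=I$, the matrix $(I+G_k)^{-1}$ is a convex combination of projections onto flats of $\mathcal C$. So $N_2(u_k)+\|G_ku_k\|\le N_2((I+G_k)u_k)$. Together with Lemma 2.6(a), this yields
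$$N_2(u_k)-N_2(u_{k-1})\le-\|v_k\|+K\chi\|\Delta p_k\|+2K\|\tilde q\|/\tau_k.\tag{3.2}$$

Each of (3.1) and (3.2) dissipates the quantity that perturbs the other. This leads to the main estimate.

**Lemma 3.1.** Let $1\le m\le n$, and let $\tau_m,\dots,\tau_n$ be $\alpha$-slow with $0<\alpha\le\alpha_0$. For any $\tilde q$, put
$$D=\|w_m-W(p_m,\tilde q)\|+\|\tilde q\|\sum_{m<k\le n}1/\tau_k .$$
Then
$$\|r_n\|+\sum_{m<k\le n}\|\Delta p_k\|\le C(\|r_m\|+\alpha D),\tag{3.3}$$
$$\sum_{m\le k\le n}\|v_k\|\le C(\|r_m\|+D).\tag{3.4}$$
For any $\tilde p$, put $D'=\|x_{m+1}-X(\tilde p,q_m)\|+\|\tilde p\|\sum_{m<k\le n}\tau_k$. Then
$$\tau_n\|r_n\|+\sum_{m<k\le n}\|\Delta q_k\|\le C(\tau_m\|r_m\|+\alpha D'),\tag{3.5}$$
$$\sum_{m\le k\le n}\tau_k\|p_k\|\le C(\tau_m\|r_m\|+D').\tag{3.6}$$

*Proof.* The interval $[2K\alpha,\,1/(2K\chi)]$ is nonempty because $\alpha\le\alpha_0$. For any $\omega$ in it, (3.1) and (3.2) show that the Lyapunov function (1.4) satisfies
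$$\mathcal E(k)-\mathcal E(k-1)\le-\frac12\|\Delta p_k\|-\frac\omega2\|v_k\|+\frac{2K\omega\|\tilde q\|}{\tau_k}.$$
Also $\mathcal E(m)\le2K\|r_m\|+K\omega\|u_m\|$. Summing over $m<k\le n$ gives
$$\|r_n\|+\frac12\sum_{m<k\le n}\|\Delta p_k\|+\frac\omega2\sum_{m<k\le n}\|v_k\|\le2K(\|r_m\|+\omega D).$$
The choice $\omega=2K\alpha$ proves (3.3), and $\omega=1/(2K\chi)$ proves (3.4). Their mirror images are (3.5) and (3.6). ∎

**Theorem 3.2.** Let the step sizes be $\alpha_0$-slow. Then
$$\sum_{k\ge1}\big(\|\Delta x_k\|+\|\Delta y_k\|+\|\Delta p_k\|+\|\Delta q_{k+1}\|\big)\le CR,\tag{3.7}$$
so $(x_k,y_k)$ converges. The limit is a saddle point for every ridge-sum problem that has one, and for every initial point, if and only if
$$\sum_k\tau_k=\infty\qquad\text{and}\qquad\sum_k\sigma_k=\infty.\tag{3.8}$$

**Remark 3.3.** The theorem applies to whatever sequence is realized, so the step sizes may depend on the iterates. We may also start counting at a later index. Hence the criterion holds whenever $\tau_{k+1}/\tau_k\to1$, with no knowledge of $\alpha_0$. For example, the accelerated schedule $\tau_k=1/(c(k+1))$ makes both $x_k$ and $y_k$ converge to a solution of every generalized Lasso. This holds for every $c>0$, even when $A$ has a kernel.

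Some limit on the speed of variation is necessary. Take $f=g^\star=0$ and $F=\phi\in(0,1)$ in one dimension, and let $\rho=\tau_k/\tau_{k+1}$. One iteration multiplies $(x_k/\tau_k,y_k)$ by
$$M(\rho)=\begin{pmatrix}\rho&-\rho\phi\\\rho\phi&1-\phi^2-\rho\phi^2\end{pmatrix}.$$
The trace of $M(\rho)M(1/\rho)$ tends to $-\infty$ as $\rho\to\infty$. So PDHG can diverge when $\tau_k$ alternates between two distant values.

*Proof of Theorem 3.2.* Apply Lemma 3.1 with $m=1$, $\tilde p=0$ and $\tilde q=0$. By (2.3) and Lemma 2.6(a), $D+D'\le CR$. Since $\Delta x_{k+1}=-\tau_kp_k$ and $\Delta y_k=-v_k+F\Delta p_k$, every partial sum in (3.7) is at most $CR$. Lemma 2.5 extends this to all ridge-sum problems.

It follows that $x_k,y_k,p_k,q_k$ converge, and that $\sum\tau_k\|p_k\|$ and $\sum\sigma_{k-1}\|q_k\|$ are finite. Under (3.8), the limits of $p_k$ and $q_k$ must be zero. Subdifferentials have closed graphs, so (2.2) shows that the limit is a saddle point.

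Conversely, let $e$ be a coordinate vector and start at the origin. If $\sum\tau_k<\infty$, take $g^\star$ to be the indicator of $\{0\}$ and $f=\epsilon\|x-e\|_1$ with $\epsilon\sum\tau_k<1$. Then $y_k=0$ and $\|x_k\|\le\epsilon\sum\tau_k<1$, whereas $x^\star=e$. If $\sum\sigma_k<\infty$, exchange the roles of $f$ and $g^\star$. ∎

## 4 Acceleration settings: $\tau_k=1/(c(k+1))$ and $f$ strongly convex

In this section $f-\frac\mu2\|\cdot\|^2$ is a ridge sum. This covers every separable $\mu$-strongly convex function, and the generalized Lasso with $A^\top A\succeq\mu I$. After the normalization of Section 2, the step sizes are $\tau_k=1/(k+1)$ and the modulus is $\gamma=\mu/c$. We assume $\gamma>2$ and allow constants to depend on $\gamma$.

Apply the construction of Lemma 2.5 to $f-\frac\gamma2\|\cdot\|^2$, with its subgradient $-F^\top y^\star-\gamma x^\star$ at $x^\star$, and add the quadratic back. We may then assume that the problem is regular with $H_1\succeq\gamma I$.

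Let $b_k=x_{k+1}-X(0,q_k)$. By Lemma 2.6(b), $p_k=G_kb_k$ with $G_k\succeq\gamma I$. Hence
$$(I+\tau_kG_k)b_k=b_{k-1}+X(0,q_{k-1})-X(0,q_k),$$
and so
$$(1+\gamma\tau_k)\|b_k\|\le\|b_{k-1}\|+\chi\|\Delta q_k\|.\tag{4.1}$$

From index $m$ on, the step sizes are $(1/m)$-slow. Put $m_0=\lceil1/\alpha_0\rceil$. On any structurally bounded range of indices, all errors and residuals are at most $CR$. Theorem 3.2, started at $m_0$, therefore gives $x_k\to x^\star$ and $\sum\|v_k\|\le CR$. It also shows that the remaining length $\Lambda_m=\sum_{k\ge m}\tau_k\|p_k\|$ satisfies
$$\|x_m-x^\star\|\le\Lambda_m\le CR .$$
This bound improves itself twice.

**Lemma 4.1.** Let $t\in\{0,1\}$. If $\Lambda_m\le CRm^{-t}$ for all $m\ge1$, then $\Lambda_m\le C'Rm^{-t-1}$ for all $m\ge1$.

*Proof.* Let $m\ge m_0$. We have
$$\sum_{m\le k<2m}\tau_k\|r_k\|\le\Lambda_m+\tau_m\sum_k\|v_k\|\le CRm^{-t}.$$
So some $j\in[m,2m)$ has $\tau_j\|r_j\|\le CRm^{-t-1}$. For this $j$,
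$$\|b_j\|\le\|x_{j+1}-x^\star\|+\chi\|q_j\|\le CRm^{-t}.$$
Apply (3.5) from index $j$ with $\tilde p=0$ and $\alpha=1/m$. Its right-hand side is at most $CRm^{-t-1}$. Since $m\ge m_0$ was arbitrary,
$$\tau_n\|r_n\|+\sum_{k\ge n}\|\Delta q_k\|\le CRn^{-t-1}\qquad(n\ge2).\tag{4.2}$$

Now unroll (4.1), using $\prod_{i=k}^n(1+\gamma\tau_i)^{-1}\le C(k/n)^\gamma$. This gives
$$\|b_n\|\le Cn^{-\gamma}\Big(\|b_1\|+\sum_{k=2}^nk^\gamma\|\Delta q_k\|\Big)\le CRn^{-t-1}.$$
The last step groups the sum into dyadic blocks and uses (4.2) and $\gamma>t+1$. Finally, (3.6) with $\tilde p=0$ gives $\Lambda_n\le C(\tau_n\|r_n\|+\|b_n\|)$ for $n\ge m_0$. ∎

Applying the lemma with $t=0$ and then with $t=1$ proves the following result.

**Theorem 4.2.** Let $f-\frac\mu2\|\cdot\|^2$ and $g^\star$ be ridge sums, and let $\tau_k=1/(c(k+1))$ with $0<c<\mu/2$. In the normalization of Section 2,
$$\|x_k-x^\star\|^2\le\frac{CR^2}{k^4}\qquad(k\ge1),$$
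where $C$ depends only on $F,\mathcal A,\mathcal B$ and $\mu/c$.

**Remark 4.3 (sharpness).** Let $\phi$ be a nonzero entry of $F$. Freezing all other coordinates at zero by indicator functions gives a scalar problem with $F=\phi$. Take
$$f(x)=\tfrac\gamma2x^2+|x|,\qquad g^\star(y)=\epsilon\phi y,\qquad\epsilon=\Big(\phi^2\sum_{i<k}\sigma_i\Big)^{-1},$$
and start at the origin. The primal iterate stays at $0$ as long as $|\phi y_j|=\epsilon\phi^2\sum_{i<j}\sigma_i\le1$. Thus $x_k=0$, while $x^\star=\epsilon$ and $R$ is bounded in $k$.

The squared error in this example is of order $k^{-4}$ for the accelerated schedule and $k^{-2}$ for constant steps. The restriction on $c$ is also sharp up to its endpoint. Indeed, $f=\frac\gamma2x^2$ with $y$ frozen at zero gives $x_k\asymp k^{-\gamma}$.

Theorem 4.2 is consistent with the $\Omega(1/k^2)$ lower bounds for first-order methods [18], since those use a matrix that changes with $k$.

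## 5 The case: oscillating step sizes

We now drop strong convexity. Fix a horizon $N$, and define the remaining primal and dual times
$$P_k=\sum_{i=k}^N\tau_i,\qquad Q_k=\sum_{i=k}^N1/\tau_i .$$
The *oscillation number* $\nu_N$ is the largest $\nu$ for which there are indices $1\le k_0<\dots<k_\nu\le N$ with
$$P_{k_j}\le\tfrac12P_{k_{j-1}}\quad\text{and}\quad Q_{k_j}\le\tfrac12Q_{k_{j-1}}\qquad(1\le j\le\nu).$$
Constant step sizes have $\nu_N\approx\log_2N$. Swinging between large and small values of $\tau_k$ can make $\nu_N$ much larger.

Fix such indices with $\nu=\nu_N$. We track the remaining length
$$Z_k=\frac1{\tau_N}\sum_{i=k}^N\tau_i\|p_i\|+\sum_{i=k}^N\|v_i\| .$$
It is nonincreasing in $k$, and $Z_N=\|p_N\|+\|q_N\|/\tau_N$. Its mirror image is $\tau_NZ_k$.

**Lemma 5.1.** There are structural constants $\alpha_1\in(0,\alpha_0]$ and $M\in\mathbb N$ such that, for $\alpha_1$-slow step sizes,
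$$Z_{k_{j+2M}}\le\tfrac12Z_{k_j}\qquad\text{whenever }j+2M\le\nu_N .$$

*Proof.* Write $m=k_j$, $m'=k_{j+M}$ and $m''=k_{j+2M}$. Each halving of $P$ contributes at least $1/2$ to $\sum\tau_i/P_i$, so
$$\sum_{m\le i<m'}\frac{\tau_i}{P_i}\ge\frac M2 .$$
Since $P_i\ge\max\{\tau_i,\tau_N\}$, we also have $\sum_{m\le i<m'}(\tau_i/P_i)\|r_i\|\le Z_m$. Hence $\|r_i\|\le2Z_m/M$ for some $i\in[m,m')$. Summing (3.1) from this index gives
$$\|r_l\|\le K(2/M+\alpha_1)Z_m\qquad(m'\le l\le N).$$

In the same way, the weights $1/(\tau_lQ_l)$ sum to at least $M/2$ over $[m',m'')$. Moreover,
$$\sum_{m'\le l<m''}\frac{Q_l\|q_l\|}{\tau_lQ_l}=\sum_{m'\le l<m''}\|v_l\|\le Z_m .$$
So $Q_l\|q_l\|\le2Z_m/M$ for some $l\in[m',m'')$.

Apply (3.4) on $[l,N]$ with $\tilde q=q_l$. Since $w_l=W(p_l,q_l)$, we have $D\le Q_l\|q_l\|$. Therefore
$$\sum_{i=m''}^N\|v_i\|\le C(1/M+\alpha_1)Z_m .$$
The mirror image of this bound is $\sum_{i=m''}^N\tau_i\|p_i\|\le C(1/M+\alpha_1)\tau_NZ_m$. Choosing $M$ large and $\alpha_1$ small proves the lemma. ∎

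By (3.7), $Z_1\le C(1+1/\tau_N)R$. Applying the lemma $\lfloor\nu_N/(2M)\rfloor$ times gives a rate for every slowly varying schedule.

**Theorem 5.2.** For all $\alpha_1$-slow step sizes and every $N\ge1$,
$$\|p_N\|+\frac{\|q_N\|}{\tau_N}\le C\Big(1+\frac1{\tau_N}\Big)R\,e^{-\nu_N/C}.$$

To make $\nu_N$ large, define the *wave* with parameters $\alpha>0$ and $T,n\in\mathbb N$ by $\tau_k=(1+\alpha)^{e_k}$. Here $e_0=e_1=0$. Afterwards $e_k$ changes by one per iteration and runs monotonically between the successive values
$$-nT,\quad nT,\quad-(n-1)T,\quad(n-1)T,\quad\dots,\quad-T,\quad T,\quad0.\tag{5.1}$$
The wave ends at $N=2n(n+1)T+1$, with $\tau_N=1$.

**Corollary 5.3.** The wave with $\alpha=\alpha_1$ and $T=1$ gives
$$\|p_N\|+\|q_N\|\le CR\,e^{-\sqrt N/C}.$$
If the waves with $n=1,2,4,\dots$ are run in succession, the same bound holds at the end of each, with $N$ the total number of iterations.

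*Proof.* At the trough where $e_k=-j$, both $P_k$ and $Q_k$ are at least $(1+\alpha)^j$. Each monotone leg contributes at most $1+1/\alpha$ times its largest term. So both are at most
$$2(1+1/\alpha)\sum_{i=0}^j(1+\alpha)^i\le C(1+\alpha)^j .$$
A bounded number of cycles therefore halves both, and $\nu_N\ge n/C-1$. In either setting $N=O(n^2)$, so Theorem 5.2 gives the claim. ∎

The square root cannot be improved, even if (1.3) and slow variation are abandoned. The obstruction is the one behind root-exponential rational approximation [17] and optimal ADI parameters [24].

**Theorem 5.4.** Let $F$ have an entry $\phi\ne0$. Fix $N$ and any parameters $\tau_k,\sigma_k>0$, $\theta_k\in\mathbb R$. There are separable $f,g^\star$ for which (1.2), started at the origin, has $R\le1+1/|\phi|$ and the following property. Every residual $(p,q)$ of $(x_{N+1},y_N)$, in the sense of (2.2), satisfies
$$\|p\|+\|q\|/|\phi|\ge e^{-12\sqrt{N+2}}.$$

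*Proof.* Reduce to a scalar problem as in Remark 4.3. For $\xi,\zeta\ge1$, take
$$f(x)=\tfrac\xi2x^2-x,\qquad g^\star(y)=\frac{\phi^2y^2}{2\zeta}.$$
Then $x^\star=1/(\xi+\zeta)$ and $|y^\star|\le1/|\phi|$. The residual of any pair $(x,y)$ satisfies $p-\zeta q/\phi=(\xi+\zeta)x-1$. Hence $|x-x^\star|\le|p|+|q|/|\phi|$.

By induction on $j$, both $x_j$ and $y_j$ have the form $\pi(\xi)/\prod_{i<j}(1+\tau_i\xi)$. Here $\pi$ is a polynomial of degree less than $j$ whose coefficients depend on $\zeta$.

Put $n=N+2$ and $h=n^{-1/2}$. Let $\xi$ and $\zeta$ each range over $e^{h},\dots,e^{nh}$. The resulting $n\times n$ matrix of outputs $x_{N+1}$ has rank at most $n-1$. The matrix of solutions has entries
$$\frac1{e^{jh}+e^{lh}}=\frac{e^{-(j+l)h/2}}{2\cosh((j-l)h/2)}=\frac{e^{-(j+l)h/2}}2\int_{\mathbb R}\frac{e^{\mathrm i(j-l)ht}}{\cosh\pi t}\,dt .$$
In the associated quadratic form, restrict the integral to $|t|\le\pi/h$ and use Parseval's identity. This shows that the smallest eigenvalue is at least
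$$e^{-nh}\,\frac\pi h\,e^{-\pi^2/h}=\pi\sqrt n\,e^{-(1+\pi^2)\sqrt n}.$$
The two matrices differ by at least this amount in spectral norm. So they differ in some entry by at least $\pi n^{-1/2}e^{-(1+\pi^2)\sqrt n}\ge e^{-12\sqrt n}$. ∎

## 6 The case: waves with explicit constants

The constant $K$ supplied by Lemma 2.4 may be very large. For waves it can be avoided, at a small cost in the exponent of the logarithm. In this section $\|F\|\le1/2$, and $\lesssim$ hides absolute constants that do not depend on $\eta$.

For a small absolute constant $\eta\le1/6$, take the wave (5.1) with
$$\alpha=\frac{\eta^2}{\chi^2+\chi\sqrt n},\qquad T=\Big\lceil\frac1{\eta\alpha}\Big\rceil.\tag{6.1}$$
Each monotone leg has at most $\ell=3nT$ indices, and
$$\alpha\chi^2\le\eta,\qquad\chi\sqrt{\alpha^3\ell}\le\eta,\qquad(1+\alpha)^T\ge\alpha T\ge1/\eta .$$

Fix $\tilde q$. We now use a fixed reference point, and put
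$$u_k=w_k-W(0,\tilde q),\qquad\beta_k=\|\tilde q\|/\tau_k .$$
Let $\Psi_p$ be the convex function with gradient $W(p,\cdot)$ and $\Psi_p(\tilde q)=0$. Integrating Lemma 2.6(a) along a segment gives
$$|\Psi_p(q)-\Psi_{p'}(q)|\le\chi\|p-p'\|\,\|q-\tilde q\| .$$
Define the scaled dual gap
$$h_k=\frac1{\tau_k}\max_q\big\{\langle w_k,q-\tilde q\rangle-\Psi_{p_k}(q)\big\}\ge0 .$$
The maximum is attained at $q_k$. We need three iterative differences.

First, (2.4) gives
$$\|r_k\|^2+\tfrac12\|\Delta p_k\|^2\le\|p_{k-1}\|^2+(\tau_{k-1}/\tau_k)^2\|v_{k-1}\|^2.\tag{6.2}$$

Second, test the maximum that defines $h_{k-1}$ with $q=q_k$. This gives
$$\tau_{k-1}h_{k-1}\ge\tau_kh_k+\langle v_k,q_k-\tilde q\rangle-\chi\|\Delta p_k\|\,\|q_k-\tilde q\| .$$
After division by $\tau_k$, Young's inequality yields
$$h_k\le\frac{\tau_{k-1}}{\tau_k}h_{k-1}-\tfrac12\|v_k\|^2+2\chi^2\|\Delta p_k\|^2+2\beta_k^2.\tag{6.3}$$

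Third, convexity gives $\Psi_{p_k}(q_k)\ge\langle W(p_k,\tilde q),q_k-\tilde q\rangle$. With Lemma 2.6(a) and $u_{k-1}=u_k+v_k$, we obtain
$$\begin{aligned}h_k&\le\langle u_k,v_k\rangle+\|u_k\|\beta_k+\chi\|p_k\|(\|v_k\|+\beta_k),\\ \langle u_k,v_k\rangle&\le\tfrac12\|u_{k-1}\|^2-\tfrac12\|u_k\|^2.\end{aligned}\tag{6.4}$$

**Lemma 6.1.** Let $[m,m']$ lie within one monotone leg, with $m\ge1$. Taking maxima and sums over $[m,m']$, put
$$\rho=\max\|r_k\|,\qquad U=\alpha\max\|u_k\|,\qquad V=\Big(\alpha\sum\|v_k\|^2\Big)^{1/2},\qquad\beta=\max\beta_k .$$
If $\eta$ is small enough, the following hold.

**(i)** If $\tau_k$ is increasing, then $\rho\le\|r_m\|$, $V\le\|r_m\|$ and $U\lesssim\alpha\|u_m\|+\beta+\sqrt\eta\,\|r_m\|$.

**(ii)** If $\tau_k$ is decreasing, then $\rho\lesssim\|r_m\|+\alpha\|u_m\|+\beta$.

*Proof.* The sequence $\beta_k$ is geometric, so $\sum\beta_k\le2\beta/\alpha$. Also $\sum\|v_k\|\le\sqrt{\ell/\alpha}\,V$. Sum (6.4), multiply by $\alpha^2$, and absorb the term $U\beta$ by Young's inequality. This gives
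$$U^2+\alpha^2\sum_{k>m}h_k\lesssim\alpha^2\|u_m\|^2+\beta^2+\eta\rho(V+\beta).\tag{6.5}$$

(i) Since $(1+\alpha)^{-2}\le1-\alpha$, inequality (6.2) gives $\|r_k\|^2\le\|r_{k-1}\|^2-\alpha\|v_{k-1}\|^2$. This bounds $\rho$ and $V$. Then (6.5) bounds $U$.

(ii) Put $B=\|r_m\|+\alpha\|u_m\|+\beta$. Summing (6.2) gives
$$\rho^2+\sum_{k>m}\|\Delta p_k\|^2\lesssim B^2+V^2 .$$
The first line of (6.4) gives $\alpha h_m\lesssim B^2$. Now sum (6.3), multiply by $\alpha$, and use (6.5):
$$V^2\lesssim B^2+\alpha^2\sum_{k>m}h_k+\alpha\chi^2\sum_{k>m}\|\Delta p_k\|^2\lesssim B^2+\eta V^2 .$$
For small $\eta$ we conclude that $V\lesssim B$, and hence $\rho\lesssim B$. ∎

**Theorem 6.2.** Let $\|F\|\le1/2$. For a sufficiently small absolute constant $\eta$, the wave (5.1) with parameters (6.1) gives
$$\|p_N\|+\|q_N\|\lesssim2^{-n}R,\qquad N=O\big(\chi^2n^2+\chi n^{5/2}\big).$$

*Proof.* Let $t_1<\dots<t_{2n+1}=N$ be the times at which the legs in (5.1) end. Put $\varepsilon_i=\|r_{t_i}\|$ for odd $i$, and $\varepsilon_i=\tau_{t_i}\|r_{t_i}\|$ for even $i$.

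We first bound $\varepsilon_1$ and $\varepsilon_2$, using zero reference residuals and (2.3). Lemma 6.1(ii) on $[1,t_1]$ gives $\varepsilon_1\lesssim R$. The mirror image of (i) on the same leg gives $\alpha\|x_{t_1+1}-x^\star\|\lesssim R$. The mirror image of (ii) on $[t_1,t_2]$ then gives $\varepsilon_2\lesssim R$.

Now let $i\le2n-1$ be odd. By (i) on $[t_i,t_{i+1}]$, some $j\in[t_i,t_i+T]$ has
$$\|v_j\|\le\frac{\varepsilon_i}{\sqrt{\alpha T}}\le\sqrt\eta\,\varepsilon_i,\qquad\|r_j\|\le\varepsilon_i .$$
Take $\tilde q=q_j$, so that $\|u_j\|\le\chi\|p_j\|\le\chi\varepsilon_i$. Since $e_{t_{i+2}}=e_{t_i}+T$, we have $\tau_k\ge\tau_j$ on $[j,t_{i+2}]$. Hence $\beta_k\le\sqrt\eta\,\varepsilon_i$ there.

Part (i) on $[j,t_{i+1}]$ gives $\alpha\|u_{t_{i+1}}\|\lesssim\sqrt\eta\,\varepsilon_i$. Part (ii) on $[t_{i+1},t_{i+2}]$ then gives
$$\varepsilon_{i+2}\lesssim\frac{\varepsilon_{i+1}}{\tau_{t_{i+1}}}+\sqrt\eta\,\varepsilon_i\lesssim\sqrt\eta\,(\varepsilon_i+\varepsilon_{i+1}).$$
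The mirror argument proves the same bound for even $i\le2n-2$.

For small $\eta$ it follows that $\varepsilon_{i+2}\le\frac12\max\{\varepsilon_i,\varepsilon_{i+1}\}$. Therefore $\varepsilon_{2n+1}\lesssim2^{-n}R$. Since $\tau_N=1$, this is the claim. ∎

**Remark 6.3.** Suppose that $f$ and $g^\star$ are separable. Return to the original matrix and take $s=1/(2\|F\|)$. Interlacing of singular values gives
$$\chi\le1+2\|F\|\max_G\|G^{-1}\|,$$
where $G$ ranges over the nonsingular square submatrices of $F$. If $F$ is totally unimodular of rank $d$, each $G^{-1}$ has entries in $\{0,\pm1\}$, so $\chi\le1+2d\|F\|$. Anisotropic total variation on a graph and minimum-cost flow both have such matrices.

Consider a linear program with constraints $Fx=b$ and bounds on $x$. By (2.2), the last iterate is an exact primal-dual solution after the cost and right-hand side are perturbed by $(p_N,q_N)$. In the totally unimodular case, this perturbation falls below $\varepsilon$, in the normalized variables, within
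$$O\big(d^2\|F\|^2\log^2(R/\varepsilon)+d\|F\|\log^{5/2}(R/\varepsilon)\big)$$
iterations. The data enter only through $\log R$. By comparison, the bound in [12] is linear in the size of the data. The bound in [6] is cubic in both the circuit imbalance and the logarithm.

## 7 Conclusion and discussion

For the generalized Lasso and other ridge-sum problems, slowly varying step sizes need neither summable changes nor strong convexity. They make PDHG converge exactly when the primal and dual step sizes both have infinite sums. For fixed matrices, the accelerated schedule has worst-case squared error of order $1/k^4$. The best prescribed schedules oscillate, and their worst-case residual is $e^{-\Theta(\sqrt k)}$.

These rates are uniform over the data and over the one-dimensional functions $\varphi_a$. On a single piecewise linear-quadratic instance, constant step sizes eventually converge linearly, but possibly after an arbitrarily long delay, as in Remark 4.3.

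Several questions remain open. We do not know whether the threshold $\alpha_0$ and the constant in Theorem 4.2 can be controlled polynomially in $\chi$, as the constants for waves can. Nor do we know whether $\nu_N$ determines the worst-case rate of each individual schedule. Finally, isotropic total variation and the group Lasso are curved in infinitely many directions, so Lemma 2.3 does not apply to them.
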